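# A Necessary and Sufficient Condition for Convex Coordination Based on an Affine Model with Lipschitz Error

Claude

*Autonomous unpublished manuscript*

An interconnected system is to be operated at low convex cost within bounded convex constraints. Only an affine model is known, together with bounds on the nominal value and the Lipschitz constant of its error in each subsystem. Let $V$ be the worst-case cost of an operator who is told the real system exactly. We show that feedback guarantees the same cost.

If the error can be measured at the planned operating point and the bounds on its nominal value are positive, a new algorithm converges linearly to a feasible point of cost at most $V$. It requires only that every system allowed by the bounds has a feasible point, and no deterministic method has a better worst-case rate. If only controls can be imposed and the interconnection is uniformly well posed, the cost $V$ is attained up to any prescribed relative imbalance. The number of experiments is then independent of the dimension and of the number of subsystems, although our general bound is exponential in the inverse accuracy. The spaces are real Hilbert spaces.

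## 1. Introduction

The coordinator of a large system computes with a model, but its decisions are applied to the real process. The Interaction Balance Method with Feedback (IBMF) deals with the discrepancy by adjusting prices until the planned interactions agree with the measured ones. Ruszczyński [13] proved linear convergence of a constant-gain algorithm for this method. His theorem assumes twice differentiable data, uniformly convex local problems, uniformly independent active constraints, and a Kantorovich-type inequality restricting the model error. It leaves two questions open. How good does the model have to be? What cost can a coordinator guarantee with it?

There is an obvious limit to any answer. The error bounds describe a class of candidate systems. If one of them has no feasible operating point, no method succeeds on the whole class. If one of them cannot be operated below a certain cost, no method guarantees less. This limit binds even an operator who knows the real system. It is the quantity studied in flexibility analysis [7] and in fully adjustable robust optimization [1], where the uncertain data are revealed before the control is chosen.

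We prove that for convex problems with an affine model and Lipschitz errors this is the only limit. *If each candidate system can be operated at cost $V$ by someone who knows it, then the real system can be operated at cost $V$, to any accuracy, by someone who does not.* The number of measurements does not depend on the dimension, and no derivatives of the real system are estimated. Differentiability, strong convexity and constraint qualifications are not assumed.

The algorithm is constructed in secs. 3 and 4. Sec. 5 treats the case in which the error can be measured at a planned point, as happens when it depends on the controls only. There we prove convergence, give a price formula for $V$, and show that the rate is optimal among deterministic methods. Sec. 6 treats errors which depend on interactions that the coordinator cannot impose, assuming a uniformly well-posed interconnection. Sec. 7 shows that IBMF can fail under our condition and that convexity cannot be dropped.

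## 2. Formal description of the system

We follow the notation of [13] where possible. Controls $c\in C$, interactions $u\in U$ and outputs $y^i\in Y^i$ belong to real Hilbert spaces. Put $x=(c,u)\in X=C\times U$ and $Y=Y^1\times\dots\times Y^N$. The real system is

$$y^i=f^i(x)+\Delta^i(x),\quad i=1,\dots,N,\qquad u=My. \tag{1}$$

The model $f$ and the bounded linear operator $M:Y\to U$ are known. The error $\Delta=(\Delta^1,\dots,\Delta^N)$ is unknown. Define

$$G(x)=u-Mf(x),\qquad G_\Delta(x)=G(x)-M\Delta(x).$$

Then (1) reads $G_\Delta(x)=0$, and we call $G_\Delta(x)$ the *imbalance* at $x$. The feasible set $CU\subset X$ and the performance index $Q$ are known. We make three standing assumptions.

**A1)** The model $f$ is continuous and affine, and the origin is placed at a point balanced for the model. Thus $G$ is linear.

**A2)** The set $CU$ is nonempty, bounded, closed and convex. The function $Q:CU\to\mathbb R$ is convex, bounded and lower semicontinuous.

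**A3)** We are given a number $\eta\ge0$, seminorms $|x|_i=\|L_ix\|$ with bounded linear operators $L_i$ into Hilbert spaces, and numbers $R_i>0$ such that $|x|_i\le R_i$ on $CU$. The error belongs to the class $\mathcal D$ of all maps $\Delta:X\to Y$ satisfying

$$\|\Delta^i(0)\|\le\eta R_i,\qquad \|\Delta^i(x)-\Delta^i(x')\|\le|x-x'|_i,\qquad i=1,\dots,N. \tag{2}$$

A typical choice is $|x|_i=\ell_i\|(c^i,u^i)\|$, where $(c^i,u^i)$ are the variables of subsystem $i$ and $\ell_i$ is a Lipschitz constant. Arbitrary positive bounds on $\|\Delta^i(0)\|$ can be written as in (2) by taking $\eta$ small and the $R_i$ large. The case $\eta=0$ describes a model which is exact at the origin.

The optimal cost of a given system and its worst case are

$$v(\Delta)=\inf\{Q(x):x\in CU,\ G_\Delta(x)=0\},\qquad V=\sup_{\Delta\in\mathcal D}v(\Delta), \tag{3}$$

with $\inf\emptyset=+\infty$. Hence $V<\infty$ if and only if every system in the class has a feasible operating point. No method which delivers such a point can guarantee a cost below $V$.

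Statements about the response of the real system to a control need a further assumption, which will be invoked explicitly.

**A4)** There is a constant $\Gamma$ with the following property. For every $\Delta\in\mathcal D$ and $c\in C$ the equation $G_\Delta(c,u)=0$ has a solution $u_\Delta(c)$, and

$$\|u-u_\Delta(c)\|\le\Gamma\|G_\Delta(c,u)\|\qquad\text{for all }u\in U.$$

The solution is then unique. For a planned point $x=(c,u)$ we write $x_*=(c,u_\Delta(c))$ for the real operating point.

We distinguish two kinds of measurement. An *evaluation* at $x$ returns $\Delta(x)$. An *experiment* applies $c$ to the real system and records its interactions and outputs, so it returns $x_*$ and $\Delta(x_*)$. If the seminorms depend on $c$ only, then $\Delta(x_*)=\Delta(x)$ and every experiment is an evaluation.

The error in [13] is of this last kind. It is the difference between the real interactions $u_*(c)$ and the interactions $u_m(c)$ predicted by the model. For an affine model it fits (1) with $M=I$, $f=u_m$, $\Delta=u_*-u_m$ and $\Gamma=1$.

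## 3. The lower level problem

The coordinating variable will be an element of

$$B=\{e\in Y:\|e^i\|\le1,\ i=1,\dots,N\}.$$

It tells the lower level in which direction to expect the error of each subsystem. For $t\in\mathbb R^N$ write $t\cdot e=(t_1e^1,\dots,t_Ne^N)$. The lower level problem is as follows.

**P$(e)$)** Minimize $Q(x)$ over $x\in CU$, $t\in\mathbb R^N$ subject to

$$G(x)=M(t\cdot e), \tag{4}$$

$$\eta R_i+|x|_i\le t_i\le(1+\eta)R_i,\qquad i=1,\dots,N. \tag{5}$$

This problem is convex and involves known data only. When the cost, constraints, models and seminorms are local to the subsystems, its only coupling constraint is the linear equation (4).

Let $\omega(e)$ be the optimal value of P$(e)$ and put $W=\sup_{e\in B}\omega(e)$.

**LEMMA 1.** Let A1–A3 hold. If P$(e)$ is feasible, it has a solution. The map

$$\Delta_e^i(x)=(\eta R_i+|x|_i)\,e^i$$

belongs to $\mathcal D$, and $\omega(e)\le v(\Delta_e)$. In particular $W\le V$.

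**Proof.** The feasible set of P$(e)$ is bounded, closed and convex, hence weakly compact, and $Q$ is weakly lower semicontinuous. This gives a solution. The inequalities (2) for $\Delta_e$ follow from $\big||x|_i-|x'|_i\big|\le|x-x'|_i$. Finally, if $x\in CU$ and $G_{\Delta_e}(x)=0$, then (4) and (5) hold with $t_i=\eta R_i+|x|_i$. ∎

## 4. An algorithm of coordination

Set $q=1/(1+\eta)$. Choose $\lambda_0>0$ with $\lambda_0\ge1-q$, and put

$$\lambda_k=\lambda_0q^k,\qquad\rho_k=(1+\eta)\lambda_k.$$

Then

$$\rho_0\ge\eta,\qquad\rho_{k+1}=\lambda_k=\rho_k-\eta\lambda_k. \tag{6}$$

The algorithm keeps a planned point $x_k=(c_k,u_k)$ and the error $w_k\in Y$ for which the plan has made allowance. It starts from $x_0=0$, $w_0=0$. Step $k$ has four parts.

1) Obtain the value $a_k=\Delta(x_k)$.

2) For each $i$, let $e_k^i$ be the projection of $(a_k^i-w_k^i)/(\rho_kR_i)$ onto the unit ball of $Y^i$.

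3) Find a solution $(\xi_k,t_k)$ of P$(e_k)$.

4) Put

$$x_{k+1}=x_k+\lambda_k\xi_k,\qquad w_{k+1}=w_k+\lambda_k\,t_k\cdot e_k. \tag{7}$$

The plan is thus assembled from portions of lower level solutions. Each portion compensates for the error revealed by the earlier ones. Once the weights add up to one, the plan is a convex combination of points of $CU$ whose cost is at most $W$.

Write $r_k=\Delta(x_k)-w_k$. Since $G$ is linear, (4) and (7) give

$$G(x_k)=Mw_k,\qquad G_\Delta(x_k)=-Mr_k. \tag{8}$$

The algorithm does not use the value of $V$, and its finiteness need not be checked beforehand. If some P$(e_k)$ is infeasible, Lemma 1 exhibits a system $\Delta_{e_k}$ of the class which cannot be operated at all.

## 5. Convergence analysis

We state the basic estimate for arbitrary vectors $a_k$ in part 1) of the algorithm. This covers measurement errors and will be needed in sec. 6.

**LEMMA 2.** Let A1–A3 hold and $W<\infty$. Run the algorithm with arbitrary $a_0,a_1,\ldots\in Y$. Then for every $\Delta\in\mathcal D$ and all $i,k$,

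$$\|\Delta^i(x_k)-w_k^i\|\le\rho_kR_i+\sum_{j<k}\|\Delta^i(x_j)-a_j^i\|. \tag{9}$$

**Proof.** Fix $i$. Let $\varphi_k$ be the distance from $r_k^i$ to the ball of radius $\rho_kR_i$ about zero. By (2) and (6), $\varphi_0=0$.

The vector $\rho_kR_ie_k^i$ is the projection of $a_k^i-w_k^i$ onto this ball. Projections are nonexpansive, so

$$\|r_k^i-\rho_kR_ie_k^i\|\le\varphi_k+\|\Delta^i(x_k)-a_k^i\|. \tag{10}$$

From (7),

$$r_{k+1}^i=\big(r_k^i-\rho_kR_ie_k^i\big)+\Big[(\rho_kR_i-\lambda_kt_{k,i})\,e_k^i+\Delta^i(x_{k+1})-\Delta^i(x_k)\Big].$$

The coefficient $\rho_kR_i-\lambda_kt_{k,i}$ is nonnegative by the upper bound in (5). By (2), the lower bound in (5), and (6), the norm of the square bracket is at most

$$\rho_kR_i-\lambda_kt_{k,i}+\lambda_k|\xi_k|_i\le(\rho_k-\eta\lambda_k)R_i=\rho_{k+1}R_i.$$

Together with (10) this yields $\varphi_{k+1}\le\varphi_k+\|\Delta^i(x_k)-a_k^i\|$. Summation gives (9). ∎

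Put

$$\varepsilon_n=\Big(\sum_{k=0}^{n-1}q^{-k}\Big)^{-1}.$$

Then $\varepsilon_n\le1/n$, with equality for $\eta=0$. For $\eta>0$ we have $\varepsilon_n=\eta q^n/(1-q^n)$.

**THEOREM 1.** Let A1–A3 hold and let evaluations be available. Suppose that $W<\infty$, which is the case if $V<\infty$. Then the following statements hold for every $\Delta\in\mathcal D$.

1° Let $n\ge1$ and $\lambda_0=(\sum_{k<n}q^k)^{-1}$. After $n$ evaluations,

$$x_n\in CU,\qquad Q(x_n)\le W\le V,\qquad\|r_n^i\|\le\varepsilon_nR_i\quad\text{for all }i.$$

2° Let $\eta>0$ and $\lambda_0=1-q$. Then $x_k$ converges to a point $\tilde x$ with

$$\tilde x\in CU,\qquad G_\Delta(\tilde x)=0,\qquad Q(\tilde x)\le W\le V.$$

Moreover,

$$\|x_k-\tilde x\|\le q^k\sup_{x\in CU}\|x\|,\qquad\|r_k^i\|\le\eta q^kR_i. \tag{11}$$

3° In the situation of 2°, assume also A4. Suppose that the initial control is feasible for the whole class, that is, $(0,u_{\Delta'}(0))\in CU$ for all $\Delta'\in\mathcal D$. Then every real operating point $(c_k,u_\Delta(c_k))$ belongs to $CU$.

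**Proof.** The set $K=\{x\in CU:Q(x)\le W\}$ is closed and convex and contains every $\xi_k$. Lemma 2 gives $\|r_k^i\|\le\rho_kR_i$.

In 1° the weights $\lambda_0,\dots,\lambda_{n-1}$ add up to one, so $x_n\in K$. Also $\rho_n=\lambda_{n-1}=\varepsilon_n$.

In 2° we have $\rho_k=\eta q^k$ and $\sum_{j<k}\lambda_j=1-q^k$. Hence the series $\tilde x=\sum_j\lambda_j\xi_j$ converges and (11) holds. For $k\ge1$ the point $x_k/(1-q^k)$ lies in $K$, so $\tilde x\in K$. Since $G_\Delta$ is continuous, (8) gives $G_\Delta(\tilde x)=0$.

To prove 3°, fix $k$ and define

$$\Delta'(x)=q^{-k}\big(\Delta(x_k+q^kx)-w_k\big).$$

By (2) and (11), $\Delta'\in\mathcal D$. Therefore $x'=(0,u_{\Delta'}(0))$ lies in $CU$. From (8),

$$G(x_k+q^kx')=Mw_k+q^kM\Delta'(x')=M\Delta(x_k+q^kx').$$

The point $x_k+q^kx'$ has control component $c_k$, so it equals $(c_k,u_\Delta(c_k))$. It is a convex combination of $\xi_0,\dots,\xi_{k-1}$ and $x'$, and hence belongs to $CU$. ∎

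For $\eta>0$, then, the condition $V<\infty$ is both necessary and sufficient for coordinating the whole class by evaluations, and $V$ is exactly the best cost that can be guaranteed.

We next express $V$ in terms of prices. For $p\in U$ let

$$\psi(p)=\min_{x\in CU}\Big[Q(x)+\langle p,G(x)\rangle+\sum_{i=1}^N\|(M^*p)^i\|\,(\eta R_i+|x|_i)\Big]. \tag{12}$$

The first two terms form the lower level objective of IBMF. The sum charges each subsystem for its largest possible error at the price of its output.

**THEOREM 2.** Let A1–A3 hold, and let $\eta>0$ or $\dim X<\infty$. Then

$$V=W=\sup_{p\in U}\psi(p)=V_1,$$

where $V_1$ is the supremum of $v(\Delta)$ over those $\Delta\in\mathcal D$ whose components $\Delta^i$ are affine with linear part of rank at most one. The common value may be $+\infty$.

**Proof.** We use the following case of Sion's minimax theorem [14]. Let $\Omega$ and $P$ be nonempty convex subsets of Hilbert spaces, with $\Omega$ bounded and closed. If a real function on $\Omega\times P$ is convex and lower semicontinuous in the first variable, and continuous and affine in the second, then $\inf_\Omega$ and $\sup_P$ may be interchanged.

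Take for $\Omega$ the set of pairs $(x,t)$ with $x\in CU$ satisfying (5). Then

$$\omega(e)=\sup_p\min_\Omega\big[Q(x)+\langle p,G(x)-M(t\cdot e)\rangle\big].$$

Choosing $t_i=\eta R_i+|x|_i$ and using the Cauchy–Schwarz inequality, we see that the inner minimum is at most $\psi(p)$. Thus $W\le\sup\psi$.

Now fix $p$ and choose $e\in B$ with $\langle(M^*p)^i,e^i\rangle=-\|(M^*p)^i\|$. For $g=(g^1,\dots,g^N)$ with $\|g^i\|\le1$ define

$$\Delta_g^i(x)=\big(\eta R_i+\langle g^i,L_ix\rangle\big)e^i.$$

These maps are among those defining $V_1$. Since $|x|_i=\max_{\|g^i\|\le1}\langle g^i,L_ix\rangle$, the minimax theorem gives

$$\psi(p)=\sup_g\min_{x\in CU}\big[Q(x)+\langle p,G_{\Delta_g}(x)\rangle\big]\le\sup_gv(\Delta_g)\le V_1\le V.$$

It remains to show $V\le W$ when $W<\infty$. For $\eta>0$ this is point 2° of Theorem 1. If $\dim X<\infty$, fix $\Delta$ and take the points supplied by 1° for $n=1,2,\dots$. They have a cluster point in $K$, at which $G_\Delta$ vanishes. Hence $v(\Delta)\le W$. ∎

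The estimates of Theorem 1 cannot be improved in general. By an *$n$-step coordinator* we mean any deterministic rule which makes $n$ adaptively chosen experiments, the first at $c=0$, and then names a point of $CU$. Its memory and computing power are unrestricted.

**THEOREM 3.** Let $n\ge1$, $\eta\ge0$, and let $H$ be a Hilbert space of dimension at least $2n+1$. Take

$$N=1,\quad C=U=Y=H,\quad M=I,\quad f=0,\quad Q=0,\quad|x|_1=\|c\|,\quad R_1=1.$$

For each of the two cases below there is a set $CU$, with A1–A4 satisfied and $V=0$, such that every $n$-step coordinator leaves the stated imbalance for some affine $\Delta\in\mathcal D$.

1° If $\eta>0$, the imbalance has norm at least $\eta q^n$. In this case $0\in CU$.

2° For any $\eta\ge0$, the imbalance has norm at least $\varepsilon_n/3$.

**Proof.** Let $0<\theta<1$ with $\theta\le q$, and put $\beta=(1-\theta)/\theta\ge\eta$. Fix a unit vector $h_0$ and define

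$$CU=\{(c,u):\|c\|\le1,\ c=\theta(u+(\beta-\eta)h_0)\}.$$

Every $\Delta\in\mathcal D$ depends on $c$ only, so A4 holds with $\Gamma=1$. Since $\theta(1+\beta)=1$, the map $c\mapsto\theta(\Delta(c)+(\beta-\eta)h_0)$ is a contraction of the unit ball into itself. Hence $V=0$.

Let $c_0=0,c_1,\dots,c_{n-1}$ be the controls tried by the coordinator and $(c_n,u_n)$ its final point. We construct the answers as it proceeds. Put $g_0=h_0$ and answer $c_0$ by $\eta g_0$. When $c_k$ is announced, $1\le k\le n$, choose a unit vector $h_k$ orthogonal to $h_0,\dots,h_{k-1}$ and to $c_1,\dots,c_k$. Set

$$g_k=\theta g_{k-1}+\sqrt{1-\theta^2}\,h_k.$$

Let $\Pi_k$ be the orthogonal projection onto $H_k=\operatorname{span}(h_0,\dots,h_k)=\operatorname{span}(g_0,\dots,g_k)$. We have $\langle g_j,g_k\rangle=\theta^{|j-k|}$. Therefore $Tg_j=g_{j+1}$, $j<k$, defines a linear isometry on $H_{k-1}$, which extends the one defined at the previous step. For $k<n$ we answer $c_k$ by $\eta g_0+T\Pi_{k-1}c_k$.

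The affine map $\Delta(c)=\eta g_0+T\Pi_{n-1}c$ belongs to $\mathcal D$. It reproduces all the answers, because $c_k$ is orthogonal to $h_k,\dots,h_n$.

For $z\in H_{n-1}$ we have $\langle g_n,Tz\rangle=\theta^{-1}\langle g_n,z\rangle$, as is seen by taking $z=g_j$. Also $\langle g_n,c_n\rangle=\langle g_n,\Pi_{n-1}c_n\rangle$, since $c_n\perp h_n$. Using $u_n=\theta^{-1}c_n-(\beta-\eta)g_0$ we obtain

$$\langle g_n,\Delta(c_n)-u_n\rangle=\beta\langle g_n,g_0\rangle=\beta\theta^n.$$

The imbalance thus has norm at least $\beta\theta^n$.

For 1° take $\theta=q$, so that $\beta=\eta$ and $0\in CU$. For 2° take $\theta=\min(q,n/(n+1))$. If $\theta=q$, then $q^n\le1/2$ and $\beta\theta^n=(1-q^n)\varepsilon_n\ge\varepsilon_n/2$. Otherwise $\beta\theta^n=n^{-1}(1+1/n)^{-n}\ge1/(3n)\ge\varepsilon_n/3$. ∎

When $0\in CU$, the iterates in point 2° of Theorem 1 lie in $CU$. The imbalance bound in (11) is therefore exactly optimal, including its constant. The bound in point 1° is optimal within a factor of three. For the system with $\theta=q$ used above, Theorem 1 recovers the fixed point of a contraction with the contraction's own ratio.

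Let us compare these results with earlier ones. The conditions of [13] are sufficient for one algorithm and give no bound on the cost. Colombino, Simpson-Porco and Bernstein [5] treat feedback with a fixed approximate Jacobian and penalized output constraints. They obtain linear convergence from strong monotonicity over the uncertainty set, which is again a sufficient condition, and they bound the distance to a stationary point. Modifier adaptation [8] and the feasible-side schemes of [3] aim at a stationary point of the real system itself. Such a point may cost less than $V$, but these methods rely on estimates of the derivatives of the real system. We know of no earlier method which guarantees $V$ on the class (2) with a number of measurements independent of the dimension.

Several ingredients have precedents. Cancelling a residual by a step which creates no larger a residual is the mechanism of Nadler's fixed point theorem [9]. Steering an average into a convex set is Blackwell's idea [2], and a related use of convexity appears in the mean value inequalities of Clarke and Ledyaev [4]. Rank-one perturbations are known to be extremal for metric regularity [6] and for block-structured conic systems [12]; Theorem 2 is a counterpart for the optimal cost. The proof of Theorem 3 uses the resisting oracle of Nemirovsky [10]. Exact bounds for the pure fixed point problem, under a different normalization, are due to Park and Ryu [11].

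## 6. Errors depending on the interactions

Suppose now that only experiments are available and that the seminorms may involve $u$. The coordinator sees $\Delta(x_*)$ in place of $\Delta(x)$. The difference can be as large as the residual which it is trying to measure, so a direct use of Lemma 2 gives no convergence.

We first consider errors bounded output by output, so that $i$ numbers scalar outputs. In this case the signs of the measured residuals suffice.

**THEOREM 4.** Let A1–A4 hold, with $\eta>0$ and $V<\infty$. Suppose that

(i) $Y^i=\mathbb R$ for all $i$;

(ii) there is $\sigma\in[0,1/2)$ such that, whenever $d\in\{0\}\times U$, $y\in Y$ and $G(d)=My$,

$$\max_i|d|_i/R_i\le\sigma\max_i|y^i|/R_i.$$

Put

$$\hat q=1-\frac{1-2\sigma}{2(1-\sigma)}\,(1-q),\qquad\lambda_k=(1-\hat q)\hat q^k.$$

Replace parts 1) and 2) of the algorithm by the following rule: apply $c_k$, measure $\tilde r_k=\Delta(c_k,u_\Delta(c_k))-w_k$, and set $e_k^i=1$ if $\tilde r_k^i\ge0$ and $e_k^i=-1$ otherwise.

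Then the conclusions of point 2° of Theorem 1 hold with $\hat q$ in place of $q$. If the initial control is feasible for the whole class, the conclusion of point 3° holds as well.

**Proof.** Put $s=\sigma/(1-\sigma)<1$ and, in this proof, $\rho_k=\eta\hat q^k$. Then

$$\rho_{k+1}=\rho_k-\eta\lambda_k,\qquad2(1+\eta)\lambda_k=(1-s)\rho_k. \tag{13}$$

We show by induction that $|r_k^i|\le\rho_kR_i$ for all $i$. For $k=0$ this is (2).

Let $d=(c_k,u_\Delta(c_k))-x_k$ and $D=\max_i|d|_i/R_i$. By (8), $G(d)=M\tilde r_k$. By (2), $|\tilde r_k^i-r_k^i|\le DR_i$. Hence (ii) gives $D\le\sigma(\rho_k+D)$, that is, $D\le s\rho_k$.

Suppose $e_k^i=1$; the other case is symmetric. Then $-s\rho_kR_i\le r_k^i\le\rho_kR_i$. From (2), (5), (7) and (13),

$$r_{k+1}^i\le r_k^i-\lambda_kt_{k,i}+\lambda_k|\xi_k|_i\le(\rho_k-\eta\lambda_k)R_i=\rho_{k+1}R_i,$$

$$r_{k+1}^i\ge r_k^i-\lambda_kt_{k,i}-\lambda_k|\xi_k|_i\ge-\big(s\rho_k+(2+\eta)\lambda_k\big)R_i=-\rho_{k+1}R_i.$$

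This completes the induction. The proofs of 2° and 3° in Theorem 1 use only this residual estimate, the form of the weights, the identity (8) and the inclusion $\xi_k\in K$. They therefore apply with $\hat q$. ∎

Condition (ii) limits the gain of the loop from the errors through the interactions back to the errors. It does not involve the curvature of the cost or the position of the active constraints.

Both (i) and (ii) can be removed at the expense of more experiments. The coordinator then runs the algorithm on guessed values of $\Delta(x_k)$, tries the resulting control, and revises the first guess which the measurements have refuted. Simulating an oracle by revisable guesses is a familiar device in query learning. Here convexity of $\mathcal D$ bounds the number of revisions.

**THEOREM 5.** Let A1–A4 hold and $V<\infty$. Put $R=(\sum_iR_i^2)^{1/2}$. For every $n\ge1$ there is a deterministic coordinator which, for every $\Delta\in\mathcal D$, stops after at most

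$$\big(1+(1+\eta)^2n^4\big)^n$$

experiments with a point $x=(c,u)$ satisfying

$$x\in CU,\qquad Q(x)\le V,\qquad\|u-u_\Delta(c)\|\le\frac{2\Gamma\|M\|R}{n}.$$

**Proof.** Take the weights from point 1° of Theorem 1, fix a solution of P$(e)$ for each $e\in B$, and put $\delta=R/n^2$.

A *record* is a sequence $(a_0,\dots,a_{k-1})$ in $Y$ with $0\le k\le n$. Used in part 1) of the algorithm, it determines $x_0,\dots,x_k$, and $x_j$ depends only on $a_0,\dots,a_{j-1}$. A map $\Delta'$ *fits* the record if $\|\Delta'(x_j)-a_j\|\le\delta$ for all $j<k$.

Let $\mathcal F$ be the set of maps in $\mathcal D$ which agree with $\Delta$ at all real operating points observed so far. It is known to the coordinator, is convex, contains $\Delta$, and decreases in time. Call a record *tenable* if some member of $\mathcal F$ fits it. The empty record is always tenable.

For a tenable record of length $k<n$, let $S_k$ be the closure of

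$$\{\Delta'(x_k):\ \Delta'\in\mathcal F\text{ fits the record}\}.$$

This set is nonempty and convex. Since $|x_k|_i\le R_i$, it lies in the ball of radius $(1+\eta)R$ about zero. To *extend* the record, append the element $a_k$ of least norm in $S_k$. The extended record is tenable because $\delta>0$.

Starting from the empty record, the coordinator repeats the following cycle.

a) Extend the record until it has length $n$, and compute $x_n=(c_n,u_n)$.

b) Apply $c_n$ to the real system and update $\mathcal F$.

c) If the record is still tenable, stop with $x=x_n$. Otherwise cut it to its longest tenable initial part and return to a).

We first count the cycles. Suppose the record is cut to length $k$. Let $S_k$ be the set from which the discarded entry $a_k$ was chosen, and let $S_k'$ and $a_k'$ be the set and the entry which replace them. The entries preceding $a_k$ have not changed since it was chosen, and $\mathcal F$ has decreased. Hence $S_k'\subset S_k$. The record $(a_0,\dots,a_k)$ is no longer tenable, so every point of $S_k'$ is at distance at least $\delta$ from $a_k$. Since $a_k$ has least norm in the convex set $S_k$, we have $\langle a_k,a_k'-a_k\rangle\ge0$. Therefore

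$$\|a_k'\|^2\ge\|a_k\|^2+\|a_k'-a_k\|^2\ge\|a_k\|^2+\delta^2.$$

It follows that the integer vector

$$\big(\lfloor\|a_0\|^2/\delta^2\rfloor,\dots,\lfloor\|a_{n-1}\|^2/\delta^2\rfloor\big)$$

increases strictly in lexicographic order from each experiment to the next. Its entries lie between $0$ and $(1+\eta)^2n^4$. This gives the bound on the number of experiments.

At the stop, $x_n$ is a convex combination of lower level solutions, so $x_n\in CU$ and $Q(x_n)\le V$. Some $\Delta'\in\mathcal F$ fits the whole record. Lemma 2 for $\Delta'$ and Minkowski's inequality give

$$\|\Delta'(x_n)-w_n\|\le\varepsilon_nR+n\delta\le2R/n.$$

By (8), $\|G_{\Delta'}(x_n)\|\le2\|M\|R/n$. The maps $\Delta'$ and $\Delta$ agree at the last observed point $(c_n,u_\Delta(c_n))$, so $u_{\Delta'}(c_n)=u_\Delta(c_n)$. Assumption A4, applied to $\Delta'$, now gives the required estimate. ∎

The trial controls in Theorem 5 are not claimed to be feasible for the real system. The bound on their number is far too large for practical use. Its significance is that it depends neither on the dimensions of the spaces nor on the number of subsystems.

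## 7. Some examples

**Example 1: IBMF may have no solution although $V<\infty$.** Let $c=(\alpha,\gamma)\in\mathbb R^2$, $U=Y=\mathbb R$, $M=1$, $\eta=0$ and $0<\ell\le1/4$. Take

$$f=\ell\alpha+\gamma,\qquad|x|_1=2\ell\|c\|,\qquad Q=(\ell\alpha)^2+\gamma^2,$$

$$CU=\{|\ell\alpha|\le2,\ |\gamma|\le2,\ u=1\}.$$

By the intermediate value theorem, every system of the class reaches $u=1$ with $\alpha=0$ and some $\gamma\in[0,(1-2\ell)^{-1}]$. Thus $V\le(1-2\ell)^{-2}$ and Theorem 1 applies.

The lower level of IBMF minimizes $Q+pG$ over $CU$ and returns $\ell\alpha=\gamma$ for every price $p$. For the admissible error $\Delta=-2\ell\alpha$, the real interaction is then $0$ whatever the price, while the planned one is $1$. This happens for arbitrarily small $\ell$.

**Example 2: the sign of the overall gain may be unknown.** Connect six planar subsystems in series:

$$u^j=u^{j-1}+\Delta^j(u^{j-1}),\qquad j=1,\dots,6,\qquad u^0=c.$$

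Each $\Delta^j$ vanishes at zero and has Lipschitz constant $1/2$. The constraints are $u^6=b$ for a given unit vector $b$, and $\|u^j\|\le64$ for $j=0,\dots,5$. Let $Q=0$. Each stage is a bijection fixing zero, with a 2-Lipschitz inverse, so $V=0$. Assumption A4 follows by forward substitution, and Theorem 5 applies.

A rotation through $30^\circ$ multiplied by $\cos30^\circ$ is at distance $1/2$ from the identity. The overall gain may therefore be either $I$ or $-\frac{27}{64}I$. No iteration $c_{k+1}=c_k+E(b-u^6_k)$ with a constant matrix $E$ is asymptotically stable for both. The first gain requires the eigenvalues of $E$ to have positive real parts, and the second requires negative ones.

**Example 3: convexity is needed.** Take the data of Theorem 3 with $H=\mathbb R^{2m+1}$ and $\eta=0$, but with the nonconvex set

$$CU=\{(c,\tau c):\|c\|=1,\ |\tau|\le1\}.$$

A continuous tangent field on an even-dimensional sphere has a zero. Applied to the tangential part of $\Delta$, this shows that every system of the class has a feasible point.

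Now let a coordinator make fewer than $m$ experiments. We answer by a skew-symmetric isometry $J$ of a growing subspace. Whenever a trial control or the final control lies outside the subspace, we add an orthogonal plane containing its new component, and let $J$ rotate this plane through a right angle. At most $m$ planes are needed. Extending $J$ by zero gives a member of $\mathcal D$ consistent with all the answers. At the final point the imbalance has norm $\|\tau c-Jc\|\ge1$. Thus no bound independent of the dimension exists.

## 8. Final conclusions

For convex problems with an affine model and errors of the class (2), a model is adequate exactly when every system it allows has a feasible operating point. Feedback then guarantees the same worst-case cost as complete knowledge, up to an arbitrarily small imbalance. When the error can be measured at planned points and $\eta>0$, convergence is linear with the best possible ratio. Under A4, a start which is feasible for the whole class then keeps all real operating points feasible.

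The guarantee is the worst-case value $V$, and we do not claim the optimum $v(\Delta)$ of the particular real system. A nonlinear model enters only by linearizing it and including the remainder in the error, so the local theorem of [13] for nonlinear models is not a special case of ours. For vector-valued or strongly coupled errors depending on the interactions, we have not determined the least number of experiments. Whether the bound of Theorem 5 can be made polynomial in $n$ remains open.

## References

1. Ben-Tal A., Goryashko A., Guslitzer E., Nemirovski A.: Adjustable robust solutions of uncertain linear programs. *Math. Program.* **99** (2004) 351–376.
2. Blackwell D.: An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** (1956) 1–8.
3. Bunin G. A., François G., Bonvin D.: Sufficient conditions for feasibility and optimality of real-time optimization schemes. I. Theoretical foundations. arXiv:1308.2620 (2013).
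4. Clarke F. H., Ledyaev Yu. S.: Mean value inequalities in Hilbert space. *Trans. Amer. Math. Soc.* **344** (1994) 307–324.
5. Colombino M., Simpson-Porco J. W., Bernstein A.: Towards robustness guarantees for feedback-based optimization. arXiv:1905.07363 (2019).
6. Dontchev A. L., Lewis A. S., Rockafellar R. T.: The radius of metric regularity. *Trans. Amer. Math. Soc.* **355** (2003) 493–517.
7. Halemane K. P., Grossmann I. E.: Optimal process design under uncertainty. *AIChE J.* **29** (1983) 425–433.
8. Marchetti A. G., François G., Faulwasser T., Bonvin D.: Modifier adaptation for real-time optimization: methods and applications. *Processes* **4** (2016) 55.
9. Nadler S. B.: Multi-valued contraction mappings. *Pacific J. Math.* **30** (1969) 475–488.
10. Nemirovsky A. S.: Information-based complexity of linear operator equations. *J. Complexity* **8** (1992) 153–175.
11. Park J., Ryu E. K.: Exact optimal accelerated complexity for fixed-point iterations. *Proc. 39th International Conference on Machine Learning* (2022).
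12. Peña J.: A characterization of the distance to infeasibility under block-structured perturbations. *Linear Algebra Appl.* **370** (2003) 193–216.
13. Ruszczyński A.: Convergence conditions for the interaction balance algorithm based on an approximate mathematical model. *Control and Cybernetics* **5**, 4 (1976).
14. Sion M.: On general minimax theorems. *Pacific J. Math.* **8** (1958) 171–176.
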